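\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pm}[1]{\mathcal{P}_{\mathcal{#1}}}
\newcommand{\Ex}{\mathsf{Exch}}
\newcommand{\IID}{\mathsf{IID}}
\newcommand{\cc}{\operatorname{cc}}
\newcommand{\cyc}{\operatorname{cyc}}

\title{Learning Time Dependent Choice When No Date Is Special}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chase and Prasad showed that learning a general discount function over $T$ periods takes a number of observed choices linear in $T$, while $\log T$ suffice for exponential, hyperbolic and quasi-hyperbolic discounting. We ask what happens when the distribution of choice problems treats all dates alike. At fixed accuracy both bounds fall exponentially, to $\log T$ and $\log\log T$, and we find the optimal dependence on the accuracy as well. We then drop the assumption that utility is linear. The model with an arbitrary decreasing discount function and an arbitrary nondecreasing utility has infinite VC dimension. Nevertheless, when payoffs are i.i.d.\ its sample complexity at error $\eps$ is $\Theta(\eps^{-2}\log T)$, and assuming exponential discounting saves at most a constant factor. No moment, density or margin conditions are needed. The main tool is an inequality that compares monotone parameters with parameters that are constant on the cycles of a random permutation.
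\end{abstract}

\section{Introduction}

An analyst watches an agent choose between plans that pay out over $T$ periods, and wants to predict the agent's future choices. Chase and Prasad \cite{CP} measured the difficulty of this task by the VC dimension. If utility is linear and the discount function is only known to be decreasing, the dimension is about $T$. Under any of the three standard functional forms, it is of order $\log T$. This suggests that committing to a functional form is what makes long horizons manageable.

The examples behind their lower bounds depend on a careful placement of payoffs in time. One compares each date with the next, and the other prescribes the roots of the polynomial whose coefficients are the payoffs. It is natural to ask how much of the difficulty comes from this placement. \emph{How many choices must the analyst see if the payoffs are arbitrary, but the dates carrying them come in random order?} This covers every experiment that shuffles its dates, and every environment with i.i.d.\ payoffs.

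\subsubsection*{Summary of results and techniques}

We answer the question up to absolute constants for all four discounting models of \cite{CP}. For i.i.d.\ payoffs we also answer it for the full discounted utility model, in which the utility function is unknown. The table gives the order of the sample complexity at error $\eps$, with our results in the last column.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
Discounting & Utility & All distributions & No date is special\\ \hline
any decreasing & any nondecreasing & $\infty$ & $\eps^{-2}\log T$ \ (i.i.d.)\\
any decreasing & linear & $\eps^{-1}T$ & $\eps^{-2}\log(1+\eps T)$\\
standard forms & linear & $\eps^{-1}\log T$ & $\eps^{-1}\log\min\{T,\log(T/\eps)\}$
\end{tabular}
\end{center}

The first row is our main result. It says that logarithmic dependence on the horizon requires only that the discounting agent prefers more to less and sooner to later.

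For the first two rows we count the labelings of a random sample that the model can rationalize. We show that, on average, a monotone vector of parameters is no more expressive than an unconstrained vector that is constant on the cycles of a random permutation. We apply this once to the dates and once to the ranks of the observed payoffs. For the third row we bound the number of real roots of a polynomial whose coefficients have been shuffled.

\subsubsection*{Related work}

Basu and Echenique \cite{BE} studied PAC learning of preference relations, and \cite{CP} carried their framework over to intertemporal choice. Chambers, Echenique and Lambert \cite{CEL1,CEL2} give general conditions under which preferences and utilities can be recovered from binary choices. Their finite sample bounds go through the VC dimension, which is infinite for our main model. Cueva \cite{Cueva} uses description length to show that the flexibility of parametric models depends on the experimental design. We know of no earlier sample complexity bound that is sublinear in $T$ for general discounting, or sublogarithmic for the standard forms, under the distributions considered here.

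The connection between monotone vectors and cycles is classical in linear problems. It appears in Cover's count of linearly inducible orderings \cite{Cover}, and in the work of Kabluchko, Vysotsky and Zaporozhets \cite{KVZ} on convex hulls of random walks, from which we take the idea of averaging over Weyl chambers. Soloff, Guntuboyina and Pitman \cite{SGP} show that the risk of isotonic regression of a constant sequence is governed by a harmonic number under any exchangeable noise of finite variance. Our count for linear utility is close to this line of work. With an unknown utility the constraints are no longer linear, and we need both a chamber inequality for nonconvex sets and a sparse form of Warren's bound \cite{Warren}.

Our lower bounds use geometric staircases, as Birg\'e \cite{Birge} did for monotone densities. For $\eps\le 1/T$, the Gaussian bound has the same order as Long's bound for unrestricted halfspaces \cite{Long}.

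S\"oze proved that a polynomial with exchangeable coefficients has $O(\log T)$ nonzero real roots on average \cite{Soze2}. He also gave a high probability bound under a flip invariance hypothesis that includes i.i.d.\ coefficients \cite{Soze1}. We need a tail bound for all exchangeable laws, and obtain it by adapting the method of \cite{Soze1}.

\section{Model and Preliminaries}

A \emph{plan} is a vector in $\RR^T$, where $T\ge2$. The analyst sees $n$ independent pairs of plans $(x^i,y^i)$ drawn from a distribution $\mu$, each labeled $1$ if $x^i\succsim y^i$ and $0$ otherwise. We write $z=x-y$. Logarithms are natural, and $c$, $C$ and all implied constants are absolute.

\subsection{Learnability}

A learning rule maps datasets measurably, and possibly at random, to binary relations on plans. The error of a hypothesis $\succsim^*$ is $\mu(\succsim^*\triangle\succsim)$. For a model $\mathcal P$ and a family $\mathcal M$ of distributions, let $n^*(\mathcal P,\mathcal M,\eps)$ be the least $n$ for which some rule has error at most $\eps$ with probability at least $3/4$, for all $\succsim\in\mathcal P$ and $\mu\in\mathcal M$. If $\mathcal M$ contains all distributions, then $n^*=\Theta(VC(\mathcal P)/\eps)$ \cite{EHKV,Hanneke}.

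Let $\Pi_n(\mathcal P)$ be the number of labelings of the $n$ random pairs that $\mathcal P$ rationalizes. A rule is \emph{consistent} if it outputs a member of $\mathcal P$ that agrees with the data. For such a rule and $n\ge 8/\eps$, the double sample argument \cite{BEHW} gives
\begin{equation}\label{eq:double}
\PP[\text{error}>\eps]\le 2\cdot 2^{-\eps n/2}\,\EE\,\Pi_{2n}(\mathcal P).
\end{equation}
Indeed, a hypothesis with error above $\eps$ makes at least $\eps n/2$ mistakes on a second sample with probability at least $1/2$. Under random swaps between the two samples, a fixed labeling with that many mistakes has all of them in the second sample with probability at most $2^{-\eps n/2}$.

Our lower bounds use two forms of Fano's method.

\begin{lem}\label{lem:fano}
(a) Let $k\ge12$. Suppose that $\mathcal P$ contains preferences indexed by $\omega\in\{\pm1\}^k$ with labels $\mathbf 1[G+\omega\cdot A\ge0]$, where $G\in\RR$ and $A\in\RR^k$ are functions of $(x,y)$. Suppose that two of them disagree with probability more than $2\eps$ whenever their indices differ in at least $k/4$ places. Put $\kappa=\EE\exp(-G^2/(4\|A\|^2))$, the integrand being $0$ when $A=0$. Then $n^*(\mathcal P,\{\mu\},\eps)\ge k/(64\kappa)$.

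(b) Let $E$ be an event of probability at least $16\eps$ on a probability space carrying $(x,y)\sim\mu$. Suppose that $L\ge4$ members of $\mathcal P$ agree off $E$, and that given $E$ any two disagree with probability at least $1/4$. Then some mixture $\mu'$ of $\mu$ and the point mass at $(0,0)$ has $n^*(\mathcal P,\{\mu'\},\eps)\ge(\log L)/(64\eps)$.
\end{lem}

\begin{proof}
Draw the target uniformly from the given family, and let $I$ be its mutual information with the data. If every hypothesis is within $\eps$ of at most a fraction $q$ of the targets, Fano's inequality says that a successful rule needs $\frac34\log(1/q)\le I+\log2$.

(a) Hoeffding's inequality gives $q\le e^{-k/8}$. It also shows that, given $(x,y)$, one of the two labels has probability $p\le\exp(-G^2/(2\|A\|^2))$. The entropy of the label is at most $2\sqrt p$, so $I\le2n\kappa$. Hence $2n\kappa\ge 3k/32-\log 2\ge k/32$.

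(b) Choose the mixture so that $E$ has probability $16\eps$. The targets are then at least $4\eps$ apart, so $q=1/L$. Moreover $I\le16\eps n\log2$, even if the analyst is told when $E$ occurs.
\end{proof}

\subsection{Discounted utility}

\begin{definition}
The model $\Pm{DU}$ consists of the preferences for which there are a decreasing $D:\{1,\dots,T\}\to(0,1)$ and a nondecreasing $u:\RR\to\RR$ with
$$x\succsim y\iff\sum_{t=1}^TD(t)u(x_t)\ge\sum_{t=1}^TD(t)u(y_t).$$
\end{definition}

The models of \cite{CP} have $u(x)=x$. With $\beta,\delta\in(0,1)$ and $\alpha>0$, they are:
\begin{itemize}
\item $\Pm{D}$, where $D$ is any decreasing function;
\item $\Pm{ED}$, where $D(t)=\delta^t$;
\item $\Pm{HD}$, where $D(t)=1/(1+t\alpha)$;
\item $\Pm{QHD}$, where $D(1)=1$ and $D(t)=\beta\delta^{t-1}$ for $t>1$.
\end{itemize}

\begin{definition}
$\Ex$ is the family of distributions of $(x,y)$ that are unchanged when any permutation of the dates is applied to both plans. $\IID\subset\Ex$ is the family of distributions $\nu^{\otimes 2T}$, where $\nu$ is any probability measure on $\RR$.
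\end{definition}

\section{Main Results}

The upper bounds below hold for all $T\ge2$ and $\eps\le1/2$. The lower bounds hold for all $T\ge T_0$ and $\eps\le\eps_0$, where $T_0$ and $\eps_0$ are absolute constants. No relation between $T$ and $\eps$ is assumed.

\subsection*{An analyst without a functional form}

\begin{thm}\label{thm:D}
$n^*(\Pm D,\Ex,\eps)=\Theta(\eps^{-2}\log(1+\eps T))$. The lower bound already holds for i.i.d.\ Gaussian payoffs.
\end{thm}

Thus the worst case order $T/\eps$ persists only when $\eps=O(1/T)$. The next theorem shows that, for i.i.d.\ payoffs, the analyst can also dispense with knowing the utility.

\begin{thm}\label{thm:DU}
$n^*(\Pm{DU},\IID,\eps)=\Theta(\eps^{-2}\log T)$. More precisely:

(a) Under any $\mu\in\IID$, every consistent rule has error at most $\eps$ with probability at least $1-\eta$ once $n\ge C(\eps^{-2}\log T+\eps^{-1}\log(1/\eta))$.

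(b) Fix any atomless $\nu$ and any discount function with $D(T)\ge D(1)/2$. An analyst who knows both $\nu$ and $D$ still needs $c\,\eps^{-2}\log T$ samples.
\end{thm}

Each standard functional form includes discount functions as in (b). So once the utility is unknown, imposing any of them saves at most a constant factor. The upper bounds in both theorems come from the following count.

\begin{thm}\label{thm:count}
Let $n,\lambda\ge1$ be integers.

(a) If $\mu\in\Ex$, then $\log\EE\,\Pi_n(\Pm D)\le n/\lambda+\lambda+\lambda\log(1+T/\lambda)$.

(b) If $\mu\in\IID$, then $\log\EE\,\Pi_n(\Pm{DU})\le 3n/\lambda+14\lambda(2+\log T)$.
\end{thm}

Optimizing $\lambda$ shows that, on average, discounted utility rationalizes only $\exp(O(\sqrt{n\log T}))$ of the $2^n$ possible labelings. The most obvious relaxations of our hypotheses destroy these conclusions.

\begin{prop}\label{prop:hyp}
We have $n^*(\Pm{DU},\Ex,\eps)=\infty$ and $VC(\Pm{DU})=\infty$. Learning $\Pm D$ takes $\Omega(T/\eps)$ samples if $\mu$ is only assumed invariant under cyclic shifts of the dates, or if the payoffs are only assumed independent.
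\end{prop}

\subsection*{An analyst with a functional form}

When utility is linear, the functional forms retain an exponential advantage in $T$.

\begin{thm}\label{thm:par}
If $\mathcal P$ is $\Pm{ED}$, $\Pm{HD}$ or $\Pm{QHD}$, then
$$n^*(\mathcal P,\Ex,\eps)=\Theta\Big(\frac1\eps\log\min\Big\{T,\log\frac T\eps\Big\}\Big).$$
\end{thm}

For $\eps\ge T^{-O(1)}$ this is $\Theta(\eps^{-1}\log\log T)$. The factor $\log T$ of \cite{CP} returns only when $\eps$ is exponentially small in a power of $T$.

\section{Nonparametric Discounting}

\subsection{Chambers and cycles}

Write $\cc(U)$ for the number of connected components of $U$. For permutations $\pi,\sigma\in S_T$, define the chamber and the fixed subspace
$$C_\pi=\{w:w_{\pi(1)}>\dots>w_{\pi(T)}\},\qquad F_\sigma=\{w:w_{\sigma(t)}=w_t\text{ for all }t\}.$$
The dimension of $F_\sigma$ is the number of cycles $\cyc(\sigma)$. We use the same symbols for the products of these sets with $\RR^m$.

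\begin{lem}\label{lem:cycle}
For every $m\ge0$ and every open semialgebraic $U\subseteq\RR^T\times\RR^m$,
$$\sum_{\pi\in S_T}\cc(U\cap C_\pi)\le\sum_{\sigma\in S_T}\cc(U\cap F_\sigma).$$
\end{lem}

\begin{proof}
We first show that for an open semialgebraic set $V$ and a hyperplane $H$,
\begin{equation}\label{eq:cut}
\cc(V\setminus H)\le\cc(V)+\cc(V\cap H).
\end{equation}
Each component of $V\cap H$ borders exactly one component of $V\setminus H$ on each side of $H$, because the bordering component is locally constant along it. Form a graph whose vertices are the components of $V\setminus H$ and whose edges are the components of $V\cap H$. The components of this graph partition $V$ into nonempty open sets, so there are at most $\cc(V)$ of them. In any graph the number of vertices is at most the number of components plus the number of edges. This proves \eqref{eq:cut}.

Now induct on $T$, the case $T=1$ being trivial. Let $V$ be the part of $U$ on which $w_1,\dots,w_{T-1}$ are distinct, and let $H_s=\{w_T=w_s\}$ for $s<T$. The left side of the lemma equals $\cc(V\setminus\bigcup_sH_s)$. The sets $V\cap H_s$ are disjoint, so removing the hyperplanes one at a time and using \eqref{eq:cut} bounds it by
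$$\cc(V)+\sum_{s<T}\cc(V\cap H_s).$$
Apply the induction hypothesis to $U$, treating $w_T$ as an extra coordinate, and to each $U\cap H_s$, identifying $H_s$ with $\RR^{T-1}\times\RR^m$. We get the bound
$$\sum_{\tau\in S_{T-1}}\Big(\cc(U\cap F_\tau)+\sum_{s<T}\cc(U\cap F_\tau\cap H_s)\Big).$$
Every $\sigma\in S_T$ arises exactly once by taking $\tau\in S_{T-1}$ and either making $T$ a fixed point or inserting $T$ after some $s$ in its cycle. The corresponding $F_\sigma$ is $F_\tau$ or $F_\tau\cap H_s$.
\end{proof}

We will average over $\sigma$ as follows. Let $\theta_1,\theta_2,\ldots\ge0$, and let $\sigma$ be uniform in $S_N$. By the cycle index formula, the mean of $\prod_{c\in\sigma}\theta_{|c|}$, a product over the cycles of $\sigma$, is the coefficient of $q^N$ in $\exp(\sum_\ell\theta_\ell q^\ell/\ell)$. Thus for $0<q<1$,
\begin{equation}\label{eq:index}
\EE\prod_{c\in\sigma}\theta_{|c|}\le q^{-N}\exp\Big(\sum_{\ell\ge1}\frac{\theta_\ell q^\ell}\ell\Big).
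\end{equation}
Taking $N=T$, $\theta_\ell=\lambda$ and $q=T/(T+\lambda)$ gives
\begin{equation}\label{eq:mgf}
\EE\,\lambda^{\cyc(\sigma)}\le e^\lambda(1+T/\lambda)^\lambda.
\end{equation}
We also use, for $\lambda\ge1$, the estimate
\begin{equation}\label{eq:binom}
\sum_{j\le k}\binom nj\le\lambda^k(1+1/\lambda)^n\le\lambda^ke^{n/\lambda}.
\end{equation}

The next lemma follows Warren's argument \cite{Warren}, but charges less for a variable that occurs in few polynomials. Without this saving, our proof would give $\log(T/\eps)$ in place of $\log T$ in Theorem \ref{thm:DU}.

\begin{lem}\label{lem:warren}
Let $f_1,\dots,f_n$ be polynomials of degree at most $2$ in $k$ variables, where variable $j$ occurs in at most $\ell_j$ of them and $\ell_j\ge1$. For every $\lambda\ge1$,
$$\cc\{f_1\cdots f_n\ne0\}\le e^{n/\lambda}\prod_{j=1}^k\big(7\min\{\lambda,2\ell_j\}\big).$$
\end{lem}

\begin{proof}
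Pick a point in each component, and pick $\zeta_i>0$ smaller than $|f_i|$ at all these points. For $J\subseteq\{1,\dots,n\}$ let $Z_J=\{f_i^2=\zeta_i^2\text{ for all }i\in J\}$. If the polynomials indexed by a set $J'$ involve fewer than $|J'|$ variables, their joint image is a null set. By Hall's theorem, we may therefore choose $\zeta$ so that $Z_J$ is empty unless the $f_i$ with $i\in J$ can be matched to distinct variables occurring in them.

Let $O$ be a component. Among the points of $O$ at which $|f_i|\ge\zeta_i$ for all $i$, choose a point $p$ at which the set $J$ of equalities is maximal. Along a path in $Z_J$ starting at $p$, no $|f_i|$ with $i\notin J$ can fall to $\zeta_i$. Indeed, the first point where this happened would lie in $O$ and contradict maximality. Components of algebraic sets are path connected, so $O$ contains a whole component of $Z_J$. The number of components $O$ is therefore at most $\sum_J\cc(Z_J)$.

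By Milnor's theorem \cite{Milnor}, a subset of $\RR^k$ defined by equations of degree at most $d$ has at most $d(2d-1)^{k-1}$ components. Hence $\cc(Z_J)\le7^k$. It remains to count the sets $J$ that can be matched. A variable with $2\ell_j\le\lambda$ can be matched, or left unmatched, in at most $1+\ell_j\le2\ell_j$ ways. If there are $k'$ other variables, the rest of $J$ has size at most $k'$, and \eqref{eq:binom} bounds the number of choices for it by $\lambda^{k'}e^{n/\lambda}$.
\end{proof}

\subsection{Upper bounds}

\begin{proof}[Proof of Theorem \ref{thm:count}]
(a) Let $U=\{w\in\RR^T:1+w\cdot z^i\ne0\text{ for all }i\}$. Suppose that $D$ rationalizes a labeling, and let $w$ be a large multiple of $D$. Then $1+w\cdot z^i$ is positive when the label is $1$, including cases of indifference, and negative when it is $0$. Distinct labelings give points in distinct components, so $\Pi_n(\Pm D)\le\cc(U\cap C_{\rm id})$.

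By exchangeability, $\EE\cc(U\cap C_\pi)$ does not depend on $\pi$. Lemma \ref{lem:cycle} gives $\EE\,\Pi_n(\Pm D)\le\EE\cc(U\cap F_\sigma)$, with $\sigma$ uniform and independent of the sample. Since $n$ hyperplanes cut a space of dimension $k$ into at most $\sum_{j\le k}\binom nj$ regions, \eqref{eq:binom} and \eqref{eq:mgf} finish the proof.

(b) The sample contains $N=2nT$ payoffs. Introduce a variable $v_{it}^+$ for the utility of $x^i_t$ and a variable $v_{it}^-$ for the utility of $y^i_t$. Put
$$f_i(w,v)=1+\sum_{t=1}^Tw_t(v_{it}^+-v_{it}^-),\qquad U=\{f_1\cdots f_n\ne0\}\subseteq\RR^T\times\RR^N.$$
The set $U$ is not random. The sample enters only through the ranking $\pi'\in S_N$ of its payoffs. If we break ties at random, $\pi'$ is uniform.

Suppose that $(D,u)$ rationalizes a labeling. The vector $v$ of utilities lies in the closure of $C_{\pi'}$. If $w$ is a large multiple of $D$, the numbers $f_i(w,v)$ are nonzero and their signs give the labeling. A small perturbation moves $v$ into $C_{\pi'}$ and preserves these signs. Hence
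$$\Pi_n(\Pm{DU})\le\cc\big(U\cap(C_{\rm id}\times C_{\pi'})\big).$$
Permuting the dates in both $w$ and $v$ preserves $U$ and permutes the chambers of $\RR^N$. So the mean of the right side is unchanged if we replace ${\rm id}$ by an independent uniform $\pi\in S_T$. Applying Lemma \ref{lem:cycle} first to $w$ and then to $v$, we obtain
$$\EE\,\Pi_n(\Pm{DU})\le\EE\cc\big(U\cap(F_\sigma\times F_{\sigma'})\big),$$
where $\sigma\in S_T$ and $\sigma'\in S_N$ are independent and uniform.

The space $F_\sigma\times F_{\sigma'}$ has one coordinate for each cycle. Each $v_{it}^\pm$ occurs in only one polynomial, so the coordinate of a cycle $c$ of $\sigma'$ occurs in at most $|c|$ of them. By Lemma \ref{lem:warren},
$$\EE\,\Pi_n(\Pm{DU})\le e^{n/\lambda}\cdot\EE(7\lambda)^{\cyc(\sigma)}\cdot\EE\prod_{c\in\sigma'}\big(7\min\{\lambda,2|c|\}\big).$$
By \eqref{eq:mgf}, the logarithm of the first expectation is at most $7\lambda(1+\log T)$. By \eqref{eq:index} with $q=e^{-1/(\lambda T)}$, the logarithm of the second is at most
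$$\frac{2n}\lambda+14\lambda+7\lambda\sum_{\ell>\lambda}\frac{e^{-\ell/(\lambda T)}}\ell.$$
The last sum is at most $\int_{1/T}^\infty e^{-s}\,ds/s\le1+\log T$. Adding the bounds proves (b).
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems \ref{thm:D} and \ref{thm:DU}]
Apply Theorem \ref{thm:count} to $2n$ pairs with $\lambda=\lceil36/\eps\rceil$. Since $2^{-\eps n/2}\le e^{-\eps n/3}$, inequality \eqref{eq:double} bounds the failure probability of a consistent rule for $\Pm{DU}$ by
$$2\exp\big(-\eps n/6+14\lambda(2+\log T)\big).$$
This proves Theorem \ref{thm:DU}(a). For $\Pm D$ the bound is $2\exp(-\eps n/6+\lambda+\lambda\log(1+\eps T))$, which suffices when $\eps T\ge1$. When $\eps T<1$ the claimed order is $T/\eps$, which follows from $VC(\Pm D)\le T+1$ \cite{CP} and \cite{Hanneke}.
\end{proof}

\subsection{Lower bounds}

Both constructions perturb a geometric staircase whose steps contribute about equally to the variance of the utility difference.

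\begin{proof}[Proof of the lower bound in Theorem \ref{thm:D}]
Let the payoffs be i.i.d.\ $N(0,1/2)$, so that $z$ is standard Gaussian. Put $r=250\eps$ and $k=\lfloor\log(1+2rT)/(4r)\rfloor$. For suitable $T_0$ and $\eps_0$ we have $r\le1$ and $k\ge12$. Starting at date $1$, lay down consecutive blocks $B_0,\dots,B_{2k-1}$ with $|B_j|=\lfloor e^{2rj}\rfloor$. Their total length is at most $(e^{4rk}-1)/(2r)\le T$.

Index $\omega\in\{\pm1\}^k$ by the odd $j$. Let $D_\omega$ equal $e^{-rj}$ on $B_j$ for even $j$, equal $e^{-rj}(1+\omega_jr/4)$ on $B_j$ for odd $j$, and vanish after the last block. This function is nonincreasing. Write $e^{-rj}\sum_{t\in B_j}z_t=\sqrt{m_j}\,\xi_j$, where $m_j\in[1/2,1]$ and $\xi$ is standard Gaussian in $\RR^{2k}$. Then
$$D_\omega\cdot z=G+\omega\cdot A,\qquad G=\sum_j\sqrt{m_j}\,\xi_j,\qquad A_j=\tfrac r4\sqrt{m_j}\,\xi_j\quad(j\text{ odd}).$$

Let $\omega,\omega'$ differ in at least $k/4$ places, and let $a,a'\in\RR^{2k}$ be the corresponding coefficient vectors of $\xi$. In Lagrange's identity, keep only the pairs consisting of an even index and an index where $\omega$ and $\omega'$ differ. This gives
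$$\|a\|^2\|a'\|^2\sin^2\angle(a,a')=\sum_{i<j}(a_ia'_j-a_ja'_i)^2\ge k\cdot\frac k4\cdot\frac{r^2}{16}.$$
Since $\|a\|^2,\|a'\|^2\le4k$, the labels disagree with probability $\angle(a,a')/\pi\ge r/(32\pi)>2\eps$.

Next, $\|A\|\le r\|\xi\|/4$ and $\sum_jm_j\ge k$. So $G^2/(4\|A\|^2)\ge4kR^2/r^2$, where $R$ is distributed as a coordinate of a uniform point on the unit sphere of $\RR^{2k}$. The density of $R$ is at most $\sqrt k$, whence $\kappa\le\sqrt\pi\,r/2<r$.

Finally, replace $D_\omega(t)$ by $(D_\omega(t)+\gamma/t)/2$. For small $\gamma>0$ this is strictly decreasing with values in $(0,1)$, and both strict inequalities persist by dominated convergence. Lemma \ref{lem:fano}(a) gives $n^*\ge k/(64r)$, as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:DU}(b)]
Let $r=C_0\eps$, with $C_0$ a large constant. Put $\gamma=10^{-5}$, $k=\lfloor(\log T)/(4r)\rfloor$, and $b_j=2e^{rj}$ for $0\le j<k$. Then $b_j\le2T^{1/4}$, and we may assume $k\ge1/r\ge12$. Let $\nu_0$ put mass $\gamma/(2kb_j^2)$ on each of $\pm b_j$, and spread its remaining mass uniformly on $[-1,1]$. Call the payoffs $\pm b_j$ \emph{large}. For $\omega\in\{\pm1\}^k$, choose an odd increasing $u_\omega$ that is the identity on $[-1,1]$ and has $u_\omega(b_j)=b_j(1+\omega_jr/4)$.

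We verify the hypotheses of Lemma \ref{lem:fano}(a) for $\nu_0$. This is enough, since any atomless $\nu$ is carried to $\nu_0$ by a nondecreasing map $\psi$, and the utilities $u_\omega\circ\psi$ give the same law of $(G,A)$.

After rescaling $D$, the utility difference is $\sum_{i=1}^{2T}c_iu_\omega(X_i)$, where the $X_i$ are i.i.d.\ and $1/2\le|c_i|\le1$. Let $Y_\omega$ be the contribution of the large payoffs. Let $W$ be the contribution of the others, and $m$ their number. Then $Y_\omega=Y+\omega\cdot A$ and $G=W+Y$, where
$$Y=\sum_ic_iX_i\mathbf 1[|X_i|>1],\qquad A_j=\frac r4\sum_ic_iX_i\mathbf 1[|X_i|=b_j].$$
By symmetry and independence, $\EE Y_\omega^2\le4\gamma T$ and $\EE\|A\|^2\le r^2T$.

Given the positions and values of the large payoffs, and provided $m\ge1$, the variable $W$ is symmetric and log-concave, with standard deviation $\tau\in[\sqrt{m/12},\sqrt{m/3}]$. A log-concave density of variance $\tau^2$ is at most $1/\tau$ \cite[Lemma 5.5]{LV}. Together with Chebyshev's inequality, this gives $\PP[\tau/4\le|W|\le2\tau]\ge1/4$. By unimodality, the density of $W$ is at least $1/(14\tau)$ on $[-\tau/4,\tau/4]$.

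\emph{Separation.} Let $\omega,\omega'$ differ in at least $k/4$ places, and put $\Delta=Y_\omega-Y_{\omega'}$. This is a sum of independent symmetric terms bounded by $rT^{1/4}$, and $\EE\Delta^2\ge r^2\gamma T/32$. For $T\ge T_0$,
$$\EE\Delta^4\le3(\EE\Delta^2)^2+r^2\sqrt T\,\EE\Delta^2\le4(\EE\Delta^2)^2.$$
By the Paley--Zygmund inequality, $|\Delta|\ge r\sqrt{\gamma T}/8$ with probability at least $1/16$. By Markov's inequality, the conditions $m\ge T$ and $|Y_\omega|,|Y_{\omega'}|\le\sqrt T/16$ fail with total probability at most $2049\gamma<1/32$. When all these events hold, the interval between $-Y_\omega$ and $-Y_{\omega'}$ lies in $[-\tau/4,\tau/4]$. Then $W$ falls in it with probability at least $|\Delta|/(14\tau)\ge cr$. So the labels disagree with probability at least $cr/32$, which exceeds $2\eps$ if $C_0$ is large.

\emph{The bound on $\kappa$.} Integrating first over $W$, we see that the event $m\ge1$ contributes at most
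$$C\,\EE\frac{\|A\|}{\sqrt{m+1}}\le C\Big(\EE\|A\|^2\cdot\EE\frac1{m+1}\Big)^{1/2}=O(r).$$
Here $\EE(m+1)^{-1}=O(1/T)$, because $m$ is binomial with success probability at least $1-\gamma$. The event $m=0$ has probability at most $\gamma^{2T}$. Given this event and all payoffs but one, $G$ takes values at least $r$ apart, each with probability at most $1/\sum_{j<k}e^{-2rj}=O(r)$. Since always $\|A\|\le rT^2$, this event contributes $O(\gamma^{2T}rT^2)=O(r)$.

Thus $\kappa=O(r)$, and Lemma \ref{lem:fano}(a) gives $n^*=\Omega(k/r)=\Omega(\eps^{-2}\log T)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:hyp}]
We use the standard fact \cite{EHKV} that $\Omega(M/\eps)$ samples are needed when there are $M$ disjoint events of probability $C\eps/M$ each whose labels can be set freely, all other labels being fixed. We put the remaining mass on $(0,0)$.

For $i\le M$, let $x$ be constantly $3i+1$, and let $y$ be a uniformly random rearrangement of $(3i,3i+2,3i+1,\dots,3i+1)$. Fix $D$ with $D(T)\ge D(1)/2$. Setting the ratio of $u(3i+1)-u(3i)$ to $u(3i+2)-u(3i+1)$ equal to $3$ or $1/3$ determines the label of all these pairs, separately for each $i$. As $M$ is arbitrary, both claims about $\Pm{DU}$ follow.

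For cyclic shifts, use the pairs $(e_t/2,e_{t+1})$ with $t$ uniform modulo $T$. The first $T-1$ of them are shattered by $\Pm D$ \cite{CP}, and the last has a fixed label. For independent payoffs, take $z_t\sim N(0,4^t)$ and repeat the proof of the lower bound in Theorem \ref{thm:D} with $k=\lfloor T/2\rfloor$, blocks of one date each, and $2^{-t}$ in place of $e^{-rj}$.
\end{proof}

\subsection{A Remark on Computation}

A consistent member of $\Pm D$ can be found by linear programming. The same is true for $\Pm{DU}$ when $D$ is known, the unknowns being the utilities of the observed payoffs. When both $D$ and $u$ are unknown, the constraints are bilinear. We do not know whether the bound of Theorem \ref{thm:DU} can then be attained in polynomial time.

\section{Parametric Discounting}

This section proves Theorem \ref{thm:par}. For $z\in\RR^T$ put $f_z(s)=\sum_tz_te^{-ts}$. The proof of the following lemma is in the appendix.

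\begin{lem}\label{lem:zeros}
Let $z$ have exchangeable coordinates, and let $0<\rho\le1/2$. With probability at least $1-\rho$, either $z=0$ or $f_z$ has at most $C\log^4(T/\rho)$ zeros in $(0,\infty)$.
\end{lem}

\subsection{The upper bound}

Let $d_n$ be the VC dimension of the restriction of $\mathcal P$ to $n$ random pairs. The one-inclusion graph rule \cite{HLW}, trained on $n-1$ samples, has expected error at most $2\,\EE d_n/n$. By Markov's inequality, it suffices to show that
\begin{equation}\label{eq:dn}
\EE d_n=O\big(\log\min\{T,\log(nT)\}\big).
\end{equation}
We may assume $n,T\ge3$. Put $P_i(\delta)=\sum_{t\ge2}z^i_t\delta^{t-1}$. Each of the polynomials
$$\sum_tz_t^i\delta^t,\qquad P_i,\qquad z_1^iP_j-z_1^jP_i\quad(i<j)$$
has an exchangeable vector of coefficients. By Lemma \ref{lem:zeros} and a union bound, with probability at least $1-1/T$ each of them either vanishes identically or has at most $Z=\min\{T,C\log^4(nT)\}$ roots in $(0,1)$. On this event we count the labelings of any $d$ of the pairs by counting roots, as in \cite{CP}.

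For $\Pm{ED}$, the roots and the intervals between them give at most $2dZ+1$ labelings. The same bound holds for $\Pm{HD}$. Indeed,
$$\sum_t\frac{z_t}{1+t\alpha}=\frac1\alpha\int_0^\infty e^{-s/\alpha}f_z(s)\,ds,$$
and the Laplace transform of a nonzero function has no more real zeros in its domain of convergence than the function has sign changes \cite[Part V]{PS}.

For $\Pm{QHD}$, label $i$ is $\mathbf 1[z_1^i/\beta+P_i(\delta)\ge0]$. The roots of the polynomials of the last two types divide $(0,1)$ into at most $2d^2Z+1$ points and intervals. On each piece, the labels with $z_1^i=0$ are constant, and so is the weak order of the remaining thresholds $-P_i(\delta)/z_1^i$. The position of $1/\beta$ among these thresholds determines the labeling. So there are at most $(2d^2Z+1)(2d+1)$ labelings.

In all three cases a shattered set has size $O(\log Z)$. Off the good event we use $d_n\le T+1$. This proves \eqref{eq:dn}.

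\subsection{The lower bound}

\subsubsection*{Moderate accuracy}

For $2\le\tau\le T$, let $D_\tau$ be the member of the model with $\delta=e^{-1/\tau}$, $\alpha=1/\tau$ and $\beta=1/2$, as applicable. Then $D_\tau(t)\ge c$ for $t\le\tau$, and $D_\tau(t)\le C\min\{1,\tau/t\}$ for all $t$. For $\tau<\tau'$, the cosine of the angle between $D_\tau$ and $D_{\tau'}$ is therefore $O(\sqrt{\tau/\tau'}\,(1+\log(\tau'/\tau)))$.

Letting $\tau$ run over the powers of a large constant gives $\Omega(\log T)$ preferences at pairwise angles at least $\pi/4$. Under Gaussian payoffs any two disagree with probability at least $1/4$. Lemma \ref{lem:fano}(b), with $E$ the whole space, gives $n^*=\Omega(\eps^{-1}\log\log T)$. This proves the theorem when $\log(1/\eps)\le\log^2T$.

\subsubsection*{High accuracy}

Now suppose that $\log(1/\eps)>\log^2T$. Let $L$ be the largest integer with $2L\le T$ and $T^{-2L}\ge16\eps$. Then $L\ge c\min\{T,\sqrt{\log(1/\eps)}\}$, so it suffices to prove $n^*=\Omega(\eps^{-1}\log L)$. We construct plans that distinguish $L$ preferences in their original arrangement, but reveal nothing once rearranged.

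Let $w_t(\theta)=\theta^t$ for $\Pm{ED}$, and $w_t(\theta)=1/(\theta+t)$ for $\Pm{HD}$, where $\theta=1/\alpha$. Fix a transcendental $\theta_0\in(0,1)$. The vectors of derivatives $(w_t^{(p)}(\theta_0))_{t\le2L}$, for $0\le p<L$, are independent. They span the space $\Lambda\subset\RR^{2L}$ of vectors $(q(t)\theta_0^t)_t$, respectively $(q(t)/(\theta_0+t)^L)_t$, with $q$ a polynomial of degree less than $L$. Call an injection $\phi:\{1,\dots,2L\}\to\{1,\dots,T\}$ \emph{trivial} if it is a translation (for $\Pm{ED}$) or the identity (for $\Pm{HD}$).

We claim that $(w_{\phi(t)}(\theta_0))_t\in\Lambda$ only if $\phi$ is trivial. Membership says that the $L$th differences in $t$ of
$$\theta^{\phi(t)-t},\qquad\text{respectively}\qquad\frac{(\theta+t)^L}{\theta+\phi(t)},$$
vanish at $\theta=\theta_0$. By transcendence they vanish identically in $\theta$. In the first case, comparing powers of $\theta$ shows that the indicator of each level set of $\phi(t)-t$ is a polynomial in $t$ of degree less than $L$. It takes one of the values $0,1$ at least $L$ times, so it is constant, and $\phi$ is a translation. In the second case, taking the residue at $\theta=-\phi(t_0)$ shows that $(t_0-\phi(t_0))^L\mathbf 1[t=t_0]$ is such a polynomial. This forces $\phi(t_0)=t_0$ and proves the claim.

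Hence there is $z^*\in\Lambda^\perp$ with $\sum_tz^*_tw_{\phi(t)}(\theta_0)\ne0$ for all nontrivial $\phi$. These finitely many signs are constant on a neighborhood of $(z^*,\theta_0)$. Choose distinct $\theta_1,\dots,\theta_L$ very near $\theta_0$. Divided differences converge to multiples of the derivatives, so the vectors $(w_t(\theta_l))_t$ are independent and their span is near $\Lambda$. Thus some vector near $z^*$ is orthogonal to all of them. Perturbing it, we find for each $a\in\{\pm1\}^L$ a vector $z^a$ near $z^*$ with $a_l\sum_tz_t^aw_t(\theta_l)>0$ for all $l$.

Draw $a$ and $\phi$ uniformly. Let $x$ pay $z^a_t$ at date $\phi(t)$ and $0$ elsewhere, and let $y=0$. This distribution is in $\Ex$. The event $E$ that $\phi$ is trivial has probability at least $T^{-2L}\ge16\eps$. The preferences given by $\theta_1,\dots,\theta_L$ agree off $E$, and given $E$ any two disagree with probability $1/2$. Lemma \ref{lem:fano}(b) gives the required bound.

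Only finitely many strict inequalities were used, so the construction for $\Pm{ED}$ also works for $\Pm{QHD}$ with $\beta$ close to $1$. This completes the proof of Theorem \ref{thm:par}.

\appendix
\section{Zeros of Shuffled Polynomials}

We follow the plan of \cite{Soze1}, which combines a Tur\'an-type inequality, multiplication by $1-e^{-s}$, and Jensen's formula along the Newton polygon. Swaps of adjacent coefficients replace the flips used there.

\begin{proof}[Proof of Lemma \ref{lem:zeros}]
By conditioning, assume that $z$ is a uniform rearrangement of a fixed nonzero vector. Write $f=f_z$ and $h(s)=\max_t|z_t|e^{-ts}$. Let $k=\lceil C\log(T/\rho)\rceil$. We may assume $k\le T$, since $f$ has fewer than $T$ real zeros. Write $a\ll b$ for $a\le T^{O(k)}b$.

For $g(s)=\sum_{t=1}^{T+1}c_te^{-ts}$, put $\|g\|_s=\max_{0\le p<2k}|g^{(p)}(s)|$. Clearly $\|g\|_s\ll\max_t|c_t|e^{-ts}$. Conversely,
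\begin{equation}\label{eq:turan}
\max_t|c_t|e^{-ts}\ll\|g\|_s\quad\text{if $g$ has at most $2k$ nonzero terms.}
\end{equation}
To see this, apply the operator $\prod(d/ds+t')$, where $t'$ runs over the frequencies of $g$ other than $t$. It removes the other terms and multiplies term $t$ by a nonzero integer.

\emph{Step 1: for fixed $s\ge0$, we have $h(s)\ll\|f\|_s$ with probability at least $1-2^{1-k}$.}

Put $a_t=|z_t-z_{t+1}|e^{-ts}$ for $t<T$. Condition on the unordered pairs $\{z_t,z_{t+1}\}$ for odd $t<T$. These determine $a_t$ for odd $t$. Let $a$ be the $k$th largest of these numbers, or $0$ if there are fewer than $k$. If $a>0$, condition also on the order within all pairs except $k$ with the largest $a_t$. There remain $2^k$ equally likely functions $f$. Any two differ by a sum of at most $2k$ terms, one of which has size at least $a$ at $s$. By \eqref{eq:turan} and the triangle inequality, all but at most one of them satisfy $a\ll\|f\|_s$.

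The same argument applies to even $t$. So with probability at least $1-2^{1-k}$, all but at most $2k-2$ of the $a_t$ are $\ll\|f\|_s$. Then all but at most $2k$ terms of
$$g(s)=(1-e^{-s})f(s)=z_1e^{-s}+\sum_{t<T}(z_{t+1}-z_t)e^{-(t+1)s}-z_Te^{-(T+1)s}$$
have size $\ll\|f\|_s$. Also $\|g\|_s\ll\|f\|_s$ by the Leibniz rule. Applying \eqref{eq:turan} to the sum of the exceptional terms shows that they too have size $\ll\|f\|_s$. Since $z_t$ is the sum of the first $t$ coefficients of $g$ and $s\ge0$, it follows that $h(s)\ll\|f\|_s$.

\emph{Step 2: covering the zeros.}

The function $\log h$ is convex and piecewise linear. Let $B$ consist of $0$ and its positive breakpoints. An index $t$ attaining $h(s)$ for some $s>0$ is a strict record of the sequence $|z_1|,\dots,|z_T|$. The number $K$ of records of a uniform permutation satisfies $\EE2^K=T+1$. Breaking ties at random, we conclude that $|B|\le k$ with probability at least $1-(T+1)2^{-k}$.

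If $s>0$ is at distance at least $2$ from $B$, a single index $m$ attains $h$ on $[s-2,s+2]$. Term $t$ of $f(s)$ then has size at most $e^{-2|t-m|}h(s)$. Since $2/(e^2-1)<1$, we have $f(s)\ne0$. The positive zeros are therefore covered by the following closed discs, with $b$ ranging over $B$:
\begin{itemize}
\item the disc with center $s_0=b$ and radius $R=1/T$;
\item the discs with centers $s_0=b\pm(9/8)^j/T$ and radii $R=|s_0-b|/8$, where $j\ge0$, $|s_0-b|\le2$, $s_0>0$, and $b$ is a nearest point of $B$ to $s_0$.
\end{itemize}
There are $O(|B|\log T)$ discs. A breakpoint is determined by two coefficient values and two dates, so all centers lie in a nonrandom set of size $T^{O(1)}$. Thus, with probability at least $1-T^{O(1)}2^{-k}\ge1-\rho$, we have $|B|\le k$ and the conclusion of Step 1 holds at every center.

\emph{Step 3: counting in one disc.}

Let $m$ attain $h(s_0)$, and put $F(w)=e^{m(w-s_0)}f(w)$. Then $|F(w)|\le e^4Th(s_0)$ for $|w-s_0|\le4R$. For the first kind of disc this holds because $R=1/T$. For the second it holds because $m$ attains $h$ throughout $[s_0-4R,s_0+4R]$.

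On the other hand, Step 1 and Cauchy's estimates, together with $k\le T$, give a point $w_0$ with $|w_0-s_0|=1/(8T)\le R$ and $h(s_0)\ll|F(w_0)|$. Jensen's formula on the disc of radius $3R$ about $w_0$ now shows that $F$ has $O(k\log T)$ zeros within $2R$ of $w_0$, and hence in our disc. Summing over the discs gives $O(k^2\log^2T)=O(\log^4(T/\rho))$ zeros.
\end{proof}

\end{document}
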